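# Reinfections Make SIS Paths and Sources Hard to Find on Regular Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo and Tay showed that, under the Susceptible-Infected-Susceptible (SIS) model on a regular tree, the most likely infection path leading to a snapshot starts at a Jordan center. We ask whether the path itself can be found. We prove that this is NP-hard for every degree at least three and every fixed rational infection probability. With two or more sources, even locating the sources of this path to within a constant fraction of the snapshot's radius is NP-hard. So is maximum likelihood estimation of a single source, when the infection probability is part of the input. On the positive side, the log-likelihood of the best path has a polynomial-time approximation scheme.

## 1. Introduction

A patient who has cleared a bacterial infection may catch it again, and a cleaned computer may be attacked again by the same virus. Someone investigating such an outbreak wants to know where it began, and also who was infected at which times. In the Susceptible-Infected (SI) and Susceptible-Infected-Recovered (SIR) models, the history of a node is described by at most two dates. In the SIS model it is an arbitrary binary sequence.

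For source estimation, trees have been the tractable case. Shah and Zaman [1] compute the maximum likelihood (ML) source of an SI infection on a regular tree in linear time. Zhu and Ying [2] introduced the source of the most likely infection path as an estimator, and showed that for SIR on trees it is a Jordan center. Luo and Tay [3] obtained the same answer for SIS on regular trees, along with formulas for the elapsed time and the first infection times. They describe the ML estimator as very challenging, but do not prove it hard, and they leave multiple sources for future work. For SI on trees, Luo, Tay and Leng [4] showed that the best $k$ sources form a $k$-Jordan center, that is, a set of $k$ nodes minimizing the largest distance from an infected node to the set. The hardness results we know of, such as [5, 6], use general graphs.

These works leave the reinfections along the most likely SIS path undetermined. We ask how hard it is to determine them, and obtain the following answers on regular trees of degree at least three.

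- Finding a most likely path is NP-hard, although its source is known (Theorem 1).
- For each $k\ge2$, the $k$ sources of a most likely path need not be a $k$-Jordan center, and locating them even coarsely is NP-hard (Theorem 2).
- The single-source ML estimator of [3] is NP-hard when the infection probability is part of the input (Theorem 3).
- For any number of sources, the optimal log-likelihood can be approximated within a factor $1+\varepsilon$ in polynomial time (Theorem 4).

The proofs relate infection paths to the minimum ultrametric trees of phylogenetics. Finding such a tree is NP-hard for general distance matrices and metrics [7, 8]. We need hardness for tree metrics, which we have not found in the literature and prove here. Infection paths also resemble Steiner arborescences in a network-by-time grid [9]. The rectilinear version is NP-complete [10] and has an approximation scheme [11], but its terminals occur at different times, whereas ours are simultaneous. Our scheme borrows the idea of portals from Arora [12].

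Section 2 sets up the problem. Section 3 contains the hardness results, Section 4 the algorithms, and Section 5 the questions that remain.

## 2. Problem Formulation

Let $G$ be the infinite regular tree of fixed degree $g\ge3$, with distance $d$. For a node set $B$, let $\mathbb S(B)$ consist of $B$ and its neighbors, and let $\partial B=\mathbb S(B)\setminus B$. We use the model of [3]. If $B$ is the infected set in one time slot, then in the next slot each node of $\mathbb S(B)$ is infected independently with probability $q$, and no other node is infected.

We observe an infected set $V_I$ with $n=|V_I|\ge2$, at an unknown time. The input is the smallest subtree $H$ containing $V_I$, listed explicitly, with $V_I$ marked. Except in Section 3.3, $q\in(0,1)$ is a fixed rational number. Implied constants may depend on $q$ and $g$, and in Section 3.2 also on $k$.

We count time backward from the observation. An *infection path* with at most $k$ sources is a sequence $\mathbf B=(B_0,\dots,B_T)$ with
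$$B_0=V_I,\qquad B_{s-1}\subseteq\mathbb S(B_s),\qquad |B_T|\le k.$$
Its sources are the nodes of $B_T$, and its elapsed time is $T$. Put
$$a=-\log q,\qquad b=-\log(1-q),\qquad \kappa=a+gb,\qquad f(B)=a|B|+b|\partial B|.$$
Note that $f(B)\le\kappa|B|$. The *cost* of a path is its negative log-likelihood,
$$\operatorname{cost}(\mathbf B)=\sum_{s=1}^T\Big(a|B_{s-1}|+b\,|\mathbb S(B_s)\setminus B_{s-1}|\Big).\tag{1}$$
For $T\ge1$ this rearranges to
$$\operatorname{cost}(\mathbf B)=(a-b)n+\sum_{s=1}^{T-1}f(B_s)+b\,|\mathbb S(B_T)|.\tag{2}$$

A *most likely path* minimizes the cost over all sources and elapsed times. We write $\mathrm{OPT}$ for its cost. The *ML estimator* instead maximizes, over a single source $v$ and a time $T$, the total probability $\Lambda(v,T)$ of all paths with that source and elapsed time.

## 3. Hardness of estimation on regular trees

### 3.1 Most likely infection path

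**Definition 1.** The *eccentricity* of $v$ with respect to a finite set $C$ is $\bar d(v,C)=\max_{w\in C}d(v,w)$. Its minimum over $v$ is the *radius* $\rho(C)$, and the minimizers are the *Jordan centers* of $C$. We write $r=\rho(V_I)$.

**Definition 2.** A *hierarchy* on a finite metric space $X$ starts from singletons and merges two sets at a time until one remains. The $|X|-1$ sets formed are its *clusters*, and the last two sets merged are its *top split*. Let $F(X)$ be the least possible sum of cluster diameters. For a partition $\mathcal P=\{X_1,\dots,X_j\}$, put
$$\Delta(\mathcal P)=\max_i\operatorname{diam}X_i,\qquad W(\mathcal P)=\sum_{i=1}^jF(X_i)+j\,\Delta(\mathcal P).$$

We need some standard facts and terms.

- In $G$, we have $\rho(C)=\lceil\operatorname{diam}C/2\rceil$. The Jordan centers are the one or two middle nodes of a longest path between points of $C$. Moreover, $\bar d(v,C)-\rho(C)$ is the distance from $v$ to the nearest center.
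- In a weighted tree, a point of $C$ farthest from any given node is an endpoint of a diameter of $C$.
- A *walk* either stays in place or moves to a neighbor at each step.
- In an infection path, each node of $B_s$ with $s<T$ can be assigned an *infector* in $B_{s+1}$ at distance at most one. Following infectors gives a walk, the node's *lineage*.

Set $R=2\lceil b/a\rceil$.

**Lemma 1.** *If $B$ contains $m$ nodes at pairwise distances greater than $R$, then $f(B)\ge\kappa m$.*

*Proof.* From one of these nodes take $g$ simple paths of length $R/2$, one through each neighbor. Each path either contains a node of $\partial B$, which contributes $b$, or contains $R/2$ further nodes of $B$, which contribute $aR/2\ge b$. So the ball of radius $R/2$ about the node contributes at least $a+gb$ to $f(B)$. The $m$ balls are disjoint. ∎

**Lemma 2.**

1. *For every partition $\mathcal P$ of $V_I$ into at most $k$ classes, some path with at most $k$ sources has cost at most $\frac\kappa2(W(\mathcal P)+n)$.*
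2. *For every path with at most $k$ sources, there is a partition $\mathcal P$ of $V_I$ into $j\le k$ classes such that*
$$\operatorname{cost}(\mathbf B)\ge\frac\kappa2\Big(W(\mathcal P)+j\big(2T-\Delta(\mathcal P)\big)\Big)-O(n^2).$$
*The classes can be assigned distinct sources so that each class lies within distance $T+Rn$ of its source. In particular, $2T\ge\Delta(\mathcal P)-2Rn$.*

*Consequently, $\mathrm{OPT}=\frac\kappa2\min_{|\mathcal P|\le k}W(\mathcal P)+O(n^2)$.*

*Proof.* For (1), let $j=|\mathcal P|$ and $T=\lceil\Delta(\mathcal P)/2\rceil$, and take an optimal hierarchy on each class. Keep a center of each class $X_i$ infected from time $T$ to time $\rho(X_i)$.

Suppose a center $c$ of a cluster $C$ is infected at time $\rho(C)$, and let $C'$ be one of the two sets merged into $C$. Since $\bar d(c,C')\le\rho(C)$, some center of $C'$ is within $\rho(C)-\rho(C')$ of $c$. Send the infection along a walk that reaches this center at time $\rho(C')$. Continuing down the hierarchies gives a path with $B_0=V_I$.

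Between times $s$ and $s-1$ there are $j+\#\{C:\rho(C)\ge s\}$ walks. The total number of steps is therefore
$$jT+\sum_C\rho(C),\tag{3}$$
which is at most $(W(\mathcal P)+n)/2$. In (1), each step accounts for at most one infection and $g$ failures, so it costs at most $\kappa$.

For (2), fix lineages and start with singleton classes, each represented by its only member. At each time $s=0,\dots,T$, as long as the lineages of two representatives are within distance $R$, merge their classes and keep one of the two representatives. By induction, at time $s$ a class $C$ lies within $s+R(|C|-1)$ of its representative's lineage. At time $T$ this gives the statement about sources. It also shows that a cluster $C$ formed at time $s(C)$ has $s(C)\ge\frac12\operatorname{diam}C-Rn$.

Let $m_s$ be the number of classes after the merges at time $s$, and let $j=m_T$. Then
$$\sum_{s=0}^{T-1}m_s=jT+\sum_Cs(C)\ge jT+\frac12\sum_iF(X_i)-Rn^2.$$
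Lemma 1 gives $f(B_s)\ge\kappa m_s$. By (2) in Section 2, the cost is at least $\kappa\sum_{s<T}m_s-(b+\kappa)n$, and this bound is trivial when $T=0$. The claim follows. ∎

We now study $F$ for a finite set $X$ in a weighted rooted tree. The *height* $h(v)$ is the distance from the root. Order $X$ by height, breaking ties arbitrarily. A *pointer map* assigns to every point $v$ except the last a later point $p(v)$. Let $\operatorname{Desc}(v)$ consist of $v$ and all points whose chain of pointers reaches $v$, and put
$$\varphi(v)=\max_{w\in\operatorname{Desc}(v)}d\big(w,p(v)\big).$$

**Lemma 3.** *$F(X)$ is the minimum of $\sum_v\varphi(v)$ over all pointer maps.*

*Proof.* Given a hierarchy, set $p(v)=v'$ whenever two sets with last points $v$ and $v'$ merge, where $v$ is the earlier point. The first of these sets is $\operatorname{Desc}(v)$, so the new cluster has diameter at least $\varphi(v)$.

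Conversely, given $p$, process the points $v'$ in order. Build $\operatorname{Desc}(v')$ from $\{v'\}$ by adding the sets $\operatorname{Desc}(v)$ with $p(v)=v'$, in increasing order of $\varphi(v)$. In each cluster so formed, $v'$ is farthest from the root and hence is an endpoint of a diameter. That diameter is therefore $\varphi(v)$. ∎

Let $\Gamma$ be a graph on $\{1,\dots,N\}$ with at least one edge and a distinguished vertex $i_*$. Let $\tau$ be the minimum size of a vertex cover, and let $\tau_*\in\{\tau,\tau+1\}$ be the minimum size of a vertex cover containing $i_*$.

Fix an integer $K\ge6N$. For $1\le i\le3N$, call the height $K+4i$ *level $i$*. Attach the following branches to a root.

- **The clock branch** is an edge of length one, at whose end hang leaves $u_1,\dots,u_{3N}$ with $h(u_i)=K+4i+2$.
- **The branch of an edge** $e=\{i,j\}$ of $\Gamma$, with $i<j$, has three leaves $x_e,y_e,z_e$ on levels $i,j,3N$. The route to $x_e$ separates from the other two at height $2(j-i)$. Those two separate at height $2(3N-j)$.
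- **One further branch** leads to a point $x_*$ on level $i_*$.

Points $v,w$ whose routes separate at height $\beta$ are at distance $h(v)+h(w)-2\beta$. Hence
$$d(x_e,y_e)=2h(x_e),\qquad d(y_e,z_e)=2h(y_e),\qquad d(x_e,z_e)\ge2h(y_e)+2,\tag{4}$$
where the inequality holds because $d(x_e,z_e)-2h(y_e)=12(N-j)+8i$. Let $X$ consist of all the named points except $x_*$, and put
$$F_0=6N+2\sum_{v\in X\setminus\{u_{3N}\}}h(v).$$

**Proposition 1.** *We have $F(X)=F_0+2\tau$ and $F(X\cup\{x_*\})=F_0+2h(x_*)+2\tau_*$.*

*Proof.* Write $\xi(v)=\varphi(v)-2h(v)$. By Lemma 3, we must show that the minimum of $\sum\xi(v)$ is $6N+2\tau$ without $x_*$, and $6N+2\tau_*$ with it.

We begin with the lower bound. Every point later than $u_i$ is at distance at least $2h(u_i)+2$ from it, so $\xi(u_i)\ge2$ for $i<3N$. For a point $v$ on a level, every later point is at distance at least $2h(v)$. This is immediate for other branches, and follows from (4) for its own branch. So $\xi(v)\ge0$.

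Let $U$ be the set of levels that contain a point with $\xi\ge2$. We claim that if a point $v$ on level $i$ points outside its branch, then $i\in U$. Follow pointers from $v$ as long as they stay on level $i$, ending at $v'$. No branch has two points on one level, so either $v'=v$, or $v$ and $v'$ lie in different branches. In both cases $p(v')$ lies outside the branch of at least one of $v,v'$. Both points belong to $\operatorname{Desc}(v')$, and $h(p(v'))\ge h(v')+2$. Hence $\xi(v')\ge2$, proving the claim.

The claim gives $3N\in U$, since $z_e$ is last in its branch. It also gives $i_*\in U$ when $x_*$ is present. For an edge $e=\{i,j\}$ with $i<j$, there are four cases.

- If $x_e$ points outside its branch, then $i\in U$ by the claim.
- If $p(x_e)=z_e$, then $i\in U$ by (4).
- If $p(x_e)=y_e$ and $y_e$ points outside its branch, then $j\in U$ by the claim.
- If $p(x_e)=y_e$ and $p(y_e)=z_e$, then $\varphi(y_e)\ge d(x_e,z_e)$, so $j\in U$ by (4).

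Thus $U\setminus\{3N\}$ is a vertex cover. The lower bound follows from $\sum\xi\ge2(3N-1)+2|U|$.

For the upper bound, take a vertex cover $U'$, containing $i_*$ if $x_*$ is present. For $e=\{i,j\}$ with $i<j$, set $p(x_e)=y_e$ if $j\in U'$, and set $p(y_e)=z_e$ otherwise. The level points that have no pointer yet all lie on levels in $U'\cup\{3N\}$. On each such level $i$, chain them in order and let the last one point to $u_i$. Finally, set $p(u_i)=u_{i+1}$.

A level point that points within its branch receives no pointer, so it has $\xi=0$ by (4). No point of $\operatorname{Desc}(v)$ is higher than $v$. So the last point of each chain has $\xi\le2$, and the other chain points have $\xi\le0$. All level points in $\operatorname{Desc}(u_i)$ have height at most $h(u_i)-2$, and two clock points separate at height one, so $\xi(u_i)\le2$. The total is at most $6N+2|U'|$. ∎

The weight of a minimum ultrametric tree for $X$ is $\frac12(F(X)+\operatorname{diam}X)$. Proposition 1 therefore shows that this problem is strongly NP-hard on tree metrics.

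To obtain a snapshot, we *realize the construction at scale $M$*, where $M$ is even. Replace each edge of length $\ell$ by a path with $M\ell$ edges. Replace the root and the branching node of the clock by paths of length $O(n)$, attaching one incident edge at every second node. The result has maximum degree three, so it embeds in $G$. The named points form $V_I$. Their distances are even and equal $M$ times the original distances, up to $O(n)$. Thus $F$ and $W$ are multiplied by $M$, up to $O(n^2)$.

From now on $M$ is a sufficiently large polynomial in $N$. We may assume that $N$ is large, by adding isolated vertices to $\Gamma$.

**Theorem 1.** *Fix $g\ge3$, a rational $q\in(0,1)$ and $\varepsilon>0$. Finding a most likely single-source infection path is NP-hard. So is finding a path whose likelihood is at least $\exp(-|H|^{1-\varepsilon})$ times the maximum.*

*Proof.* Realize $X$ with $K=6N$. By Lemma 2 and Proposition 1,
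$$\mathrm{OPT}=\tfrac12\kappa M\,(F_0+\operatorname{diam}X)+\kappa M\tau+O(n^2).$$
When $M/n^2$ is large, the cost of any path within $\kappa M/4$ of optimal determines $\tau$. Since $|H|\le MN^{O(1)}$, a polynomially large $M$ also ensures $|H|^{1-\varepsilon}\le\kappa M/4$. Computing $\tau$ is NP-hard. ∎

### 3.2 Several sources of a most likely infection path

With one source, the hard part of the path does not affect where the path starts. We now build a switch that transfers the difficulty to the sources.

Deciding whether $\tau_*=\tau$ is NP-hard. To see this, take a graph $\Gamma'$ and an integer $m$. Add $m$ mutually nonadjacent vertices, each joined to all of $\Gamma'$, and let $i_*$ be one of them. Some maximum independent set avoids $i_*$ exactly when $\Gamma'$ has an independent set of size $m$.

Fix an integer $\lambda\ge1$, and put $L=N^4$ and $K=2\lambda L$. Prolong the branch of $x_*$ to two further points $y_*$ and $z_*$, in that order, with
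$$d(x_*,y_*)=2h(x_*)-\lambda L+1,\qquad d(y_*,z_*)=D-L,\quad\text{where }D=d(u_{3N},y_*).$$
Let $X^+=X\cup\{x_*,y_*,z_*\}$. For a split of $X^+$ into nonempty sets $Y$ and $Z$ with $z_*\in Z$, let $\Delta$ be the larger of their diameters, and put
$$\Phi=F(Y)+F(Z)+(\lambda-1)\Delta.$$
*Split I* has $Z=\{y_*,z_*\}$, and *split II* has $Z=\{z_*\}$.

**Proposition 2.** *For large $N$, the unique minimizer of $\Phi$ is split I if $\tau_*=\tau$, and split II otherwise. These splits have $\Delta=D-L$ and $\Delta=D$, respectively.*

*Proof.* Up to errors $O(N)$, the distances are as follows. Recall that $L\le K/2$.

| Pair | Distance |
|---|---|
| two points of $X\cup\{x_*\}$ | $2K$ |
| $x_*,y_*$ | $1.5K$ |
| a point of $X$ and $y_*$ | $3.5K$ |
| $y_*,z_*$ | $3.5K-L$ |
| $x_*,z_*$ | $5K-L$ |
| a point of $X$ and $z_*$ | $7K-L$ |

Since $u_{3N}$ is the highest point of $X$, the values of $\Delta$ follow.

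Call $\operatorname{diam}C-2K$ the *surplus* of a cluster $C$. There are $O(N^2)$ clusters, so all surplus estimates below hold up to $O(N^3)=o(K)$. The only set with negative surplus is $\{x_*,y_*\}$, whose surplus is $-K/2$.

Consider first a hierarchy on $X\cup\{x_*,y_*\}$. If its top split is $X,\{x_*,y_*\}$, its total surplus is $K$. Otherwise, either $\{x_*,y_*\}$ is not a cluster, or two clusters contain both $y_*$ and a point of $X$. The total surplus is then at least $1.5K$. Hence, exactly,
$$F(X\cup\{x_*,y_*\})=F(X)+d(x_*,y_*)+D.\tag{5}$$

Now $\Phi-2K(|X^+|+\lambda-3)$ is the total surplus plus $(\lambda-1)(\Delta-2K)$. For both splits I and II it equals
$$1.5\lambda K-K/2.\tag{6}$$
Every other split has $\Delta\ge4.5K$, and so gives at least $2.5\lambda K-K/2$. It remains to compare I and II exactly. By (5) and Proposition 1,
$$\Phi_{\rm I}-\Phi_{\rm II}=2h(x_*)+2(\tau_*-\tau)-\lambda L-d(x_*,y_*)=2(\tau_*-\tau)-1.\qquad∎$$

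**Theorem 2.** *Fix $g\ge3$, a rational $q\in(0,1)$ and $k\ge2$. It is NP-hard to find a set within Hausdorff distance*
$$\frac{r}{10(k+1)(k+4)}$$
*of the source set of some most likely path with at most $k$ sources.*

*Proof.* Take $\lambda=k+1$. Add to $X^+$ a further $k-2$ *remote points*, each on its own branch at height $(k+2)K$.

For a partition into $j\le k$ classes, $W-2Kn$ is the total surplus plus $j(\Delta-2K)$. Up to $o(K)$, it is therefore at least $(j+1)(\Delta-2K)-K/2$. There are three possibilities.

- If some remote point is not a singleton class, this bound is at least $2(k+1)K-K/2$.
- If the remote points are singletons and $X^+$ is one class, it is at least $4.5kK-K/2$.
- Otherwise the remote points are singletons, $X^+$ is split in two, and $W=\Phi$.

The first two bounds exceed (6). So the unique minimizer of $W$ consists of the remote singletons and the split given by Proposition 2. As $W$ is an integer, every other partition is worse by at least one.

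Realize the instance at scale $M$, and take a most likely path with source set $S$. The partition supplied by Lemma 2(2) satisfies
$$W(\mathcal P)+j\big(2T-\Delta(\mathcal P)\big)\le\min W+O(n^2),\qquad 2T-\Delta(\mathcal P)\ge-2Rn.$$
For large $M$, it is therefore the minimizer just found, and $2T=\Delta(\mathcal P)+O(n^2)$. It has exactly $k$ classes, so every source is assigned to a class.

Put $\sigma(S)=\max_{v\in V_I}d(v,S)$. For split I,
$$\sigma(S)\le T=\tfrac12M(D-L)+O(n^2).$$
For split II, each source is within $T+Rn$ of $y_*$, $z_*$ or a remote point. All of these are at distance at least $MD-O(n)$ from $u_{3N}$. Therefore
$$\sigma(S)\ge\tfrac12MD-O(n^2).$$

The two cases are separated by $ML/2-O(n^2)$. Since $r\le(k+4)MK$, the error allowed in the theorem is at most $ML/5$. The function $\sigma$ is 1-Lipschitz for the Hausdorff distance, so its value at an approximate source set decides whether $\tau_*=\tau$. ∎

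In these instances every optimal path has exactly $k$ sources. So the theorem also holds when exactly $k$ are prescribed, as in [4]. When split II is optimal, the centers of the classes of split I and the remote points give a smaller value of $\sigma$ than the optimal sources do. Thus the $k$-Jordan center theorem of [4] does not extend from SI to SIS.

### 3.3 Maximum likelihood source

For small $q$, the ML estimate is a Jordan center. When there are two centers, it chooses between them by counting paths. We show that this choice can encode the switch.

**Theorem 3.** *Fix $g\ge3$. Given $V_I$ and a rational $q$ written in binary, computing the ML estimate of a single source is NP-hard.*

*Proof.* Realize $X^+$ with $\lambda=1$. Add to the snapshot the neighbor $y'$ of $y_*$ in the direction of $x_*$, and move $z_*$ one step outward. The diameter of $V_I$ is now odd. It equals $2r-1$ and is attained by $u_{3N}$ and $z_*$. Let $c_u$ and $c_z$ be the Jordan centers nearer to these two points, respectively.

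*Step 1: the top split.* Consider a hierarchy on $V_I$ that minimizes $\sum_C\rho(C)$. One option is to merge $y'$ with $y_*$ first, so its sum of diameters is at most $MF(X^+)+O(n^2)$. Deleting $y'$ removes the first cluster $C_0$ containing it, and leaves a hierarchy on $X^+$.

It follows that $\operatorname{diam}C_0=O(n^2)$, so $C_0=\{y',y_*\}$. For large $M$, it also follows that the remaining hierarchy is optimal for $X^+$. The top split $Y,Z$ is thus the one given by Proposition 2, with $y'$ accompanying $y_*$.

In both cases $Y$ and $Z$ have even diameters, and hence unique centers $m_Y$ and $m_Z$. Moreover,
$$\rho(Y)<\rho(Z)<r\ \text{ for split I},\qquad 0=\rho(Z)<\rho(Y)<r\ \text{ for split II}.\tag{7}$$

*Step 2: paths with fewest infections.* Let $I(\mathbf B)=\sum_{s<T}|B_s|$. Call a single-source path *minimal* if it attains the least value $I_*$.

For any choice of infectors, the lineages of $V_I$ coalesce and define a hierarchy, with simultaneous merges ordered arbitrarily. A cluster $C$ forms at a time $s(C)\ge\rho(C)$, so
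$$I(\mathbf B)\ge T+\sum_Cs(C)\ge r+\sum_C\rho(C).$$
The construction giving (3) works for any hierarchy and uses at most $r+\sum_C\rho(C)$ infections. So a minimal path has the following properties, for every choice of infectors:

- its elapsed time is $r$, and its source is a Jordan center;
- every infected node is on a lineage of $V_I$;
- each cluster $C$ forms at time $\rho(C)$;
- the top split is $Y,Z$.

The first three properties hold for any snapshot, with its own radius in place of $r$.

Consequently, a minimal path is the union of a path from $m_Y$ to $Y$, a path from $m_Z$ to $Z$, and two walks from the source to $m_Y$ and $m_Z$. The walks have $r-\rho(Y)$ and $r-\rho(Z)$ steps. The two subpaths are minimal for $Y$ and $Z$, since otherwise replacing one would lower $I$. Conversely, any two minimal subpaths and any two such walks have a union with at most $I_*$ infections, which is therefore minimal.

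The union determines its pieces. Indeed, no infected node at a time $s<r$ can have chains of possible transmissions leading to both $Y$ and $Z$. If it did, we could choose infectors along these chains up to their first common point. This would produce a cluster other than $V_I$ meeting both $Y$ and $Z$. So the part belonging to $Y$ consists exactly of the infected nodes that lead to $Y$, and likewise for $Z$.

*Step 3: counting.* We have $\bar d(c_z,Y)=r$, because $u_{3N}\in Y$. Since $Y$ has a unique center, $\bar d(\cdot,Y)$ changes by exactly one across each edge. As $\bar d(c_u,Y)\le r$, it equals $r-1$. Hence
$$d(c_z,m_Y)=r-\rho(Y),\qquad d(c_u,m_Y)=r-\rho(Y)-1.$$
The same holds for $Z$, with $c_u$ and $c_z$ exchanged.

In a tree, there is one $\ell$-step walk between nodes at distance $\ell$. There are $\ell$ such walks between nodes at distance $\ell-1$, one for each position of the pause. Let $\nu(v,T)$ count the minimal paths with source $v$ and elapsed time $T$. We obtain
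$$\nu(c_u,r)=\mu\,\big(r-\rho(Y)\big),\qquad \nu(c_z,r)=\mu\,\big(r-\rho(Z)\big),$$
where $\mu\ge1$ counts the pairs of minimal subpaths. All other values of $\nu$ vanish. By (7), the unique maximizer of $\nu$ has source $c_u$ if $\tau_*=\tau$, and source $c_z$ otherwise.

*Step 4: the choice of $q$.* Put $\theta=2^{g+1}$. Given $v$ and $T$, a path with $i$ infections is determined by at most $(g+1)i$ successive coin outcomes. So there are at most $\theta^i$ such paths, each with probability between $q^i(1-(g+1)iq)$ and $q^i$.

We have $I_*\le nr$. Take $q=\theta^{-2nr-2}$, which has polynomially many bits. Then, for all $v$ and $T$,
$$\big|q^{-I_*}\Lambda(v,T)-\nu(v,T)\big|\le\theta^{I_*}(g+1)I_*\,q+2\theta^{I_*+1}q<\tfrac12.$$
The ML estimate is therefore the maximizer of $\nu$, and it decides whether $\tau_*=\tau$. ∎

Unlike Theorems 1 and 2, this result uses a very small $q$, and it concerns the exact estimate only.

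## 4. Algorithmic Results

In this section $k$ may be part of the input. Root $H$ at a Jordan center $c$ of $V_I$, and measure depth from $c$. We first confine the path to $H$. For $k=1$, the proof also recovers the conclusion of [3] that some most likely path starts at $c$ and has elapsed time $r$.

**Lemma 4.** *Some most likely path has $T\le r$ and $B_s\subseteq H$ for all $s$.*

*Proof.* Let $\pi$ be the nearest-point projection of $G$ onto a subtree $S$. We claim that $|\partial\pi(B)|\le|\partial B|$ for finite $B$.

If $x\in\pi(B)\setminus B$, then some component of $G\setminus S$ attached to $x$ meets $B$. Let $v$ be a node of $B$ in this component farthest from $x$. The $g-1$ outward neighbors of $v$ lie in $\partial B$. So does the node preceding the first node of $B$ on the way from $x$ to $v$. Charge the neighbors of $x$ in $\partial\pi(B)$ to these $g$ nodes, all of which project to $x$.

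Every remaining $w\in\partial\pi(B)$ has a neighbor in $B\cap S$. If $w\notin B$, charge $w$ to itself. If $w\in B$, then $w$ is the entry node of a component of $G\setminus S$, and we charge it to a node of $\partial B$ in that component. The nodes charged in this paragraph are distinct, and none projects into $\pi(B)\setminus B$. This proves the claim. Since also $|\pi(B)|\le|B|$, projection increases neither $f(B)$ nor $|\mathbb S(B)|$.

Let $S_0=H$, and obtain $S_{s+1}$ by deleting the childless nodes of $S_s$. Then $S_r=\{c\}$. Let $\pi_s$ be the projection onto $S_s$. Take any path, discard the sets $B_s$ with $s>r$, and replace each remaining $B_s$ by $\pi_s(B_s)$.

If $d(x,y)\le1$, then $d(\pi_sx,\pi_sy)\le1$. Either $\pi_{s+1}y=\pi_sy$, or $\pi_sy$ is childless in $S_s$ and $\pi_{s+1}y$ is its parent. In the latter case $\pi_sx$ is one of these two nodes. So $d(\pi_sx,\pi_{s+1}y)\le1$, and the new sequence is a path with at most $k$ sources. By (1) and (2), its cost is no larger. ∎

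Given positive integers $\ell_1,\dots,\ell_m$ and $1=\delta_0\le\delta_1\le\dots\le\delta_m$, a *skeleton* is a sequence $Q_0=V_I,Q_1,\dots,Q_m$ of subsets of $H$ such that:

- all depths in $Q_j$ are multiples of $\delta_j$;
- each node of $Q_{j-1}$ is within distance $\ell_j$ of $Q_j$;
- $|Q_m|\le k$.

The next lemma runs the usual tree recursion for distance domination (see [13]) for all $j$ at once.

**Lemma 5.** *Consider a linear combination of the numbers $|Q_j|$ and, for indices with $\ell_j=1$, the numbers $|\mathbb S(Q_j)|$. It can be minimized over skeletons with a number of operations polynomial in $|H|$ and $\prod_{j=1}^m(2+\ell_j/\delta_{j-1})$.*

*Proof.* Let $H_v$ be the subtree rooted at $v$. The state at $v$ records $|Q_m\cap H_v|$ and, for each $j$, two numbers:

- $\alpha_j$, the distance from $v$ to $Q_j\cap H_v$, recorded as $\infty$ if it exceeds $\ell_j$;
- $\beta_j$, the largest distance from $v$ to an *unserved* node of $Q_{j-1}\cap H_v$, meaning one not within $\ell_j$ of $Q_j\cap H_v$. It is $-\infty$ if there is none.

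States with $\beta_j>\ell_j$ are discarded. By the depth restrictions, each of $\alpha_j,\beta_j$ takes at most $2+\ell_j/\delta_{j-1}$ values.

The states of the children and the memberships of $v$ determine the state at $v$. This is clear for $\alpha_j$. A node $w$ that is unserved in a child's subtree becomes served in $H_v$ exactly when $d(w,v)+\alpha_j\le\ell_j$, so only the farthest one matters. The same test applies to $v$ itself.

The objective can be accumulated along the way. When $\ell_j=1$, a node of $H$ lies in $\mathbb S(Q_j)$ exactly when its $\alpha_j$ is at most one or its parent is in $Q_j$. A node outside $H$ has at most one neighbor in $H$, and is counted there.

Keep a cheapest choice for each state. At the root, require $|Q_m|\le k$ and no unserved nodes. Each node has at most $g$ children and $2^m$ membership patterns, which gives the bound. ∎

In our applications all coefficients are integer combinations of $a$ and $b$, with polynomially bounded integers. Comparisons of costs therefore reduce to exact comparisons of rational numbers.

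**Theorem 4.** *Fix $g$ and $q$. For any $k$:*

1. *a most likely path with at most $k$ sources can be found in time $2^{O(r)}|H|^{O(1)}$;*
2. *for $0<\varepsilon\le\frac12$, such a path of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time*
$$2^{O(1/\varepsilon^2)}\,r^{O(\varepsilon^{-1}\log(1/\varepsilon))}\,|H|^{O(1)}.$$

*Proof.* When all $\ell_j$ and $\delta_j$ equal one, skeletons are exactly the paths in $H$ with elapsed time $m$. Claim (1) follows from formula (2) and Lemmas 4 and 5.

For claim (2), let $P\ge2$ be an integer. First solve the problem exactly for each $T\le4P^2$. Next, for each integer $J\in[P^2,2P^2)$, put $s_j=j$ and $\ell_j=\delta_j=1$ for $j\le J$. For $j>J$, put
$$\gamma_j=\lfloor s_{j-1}/P\rfloor,\qquad s_j=s_{j-1}+\gamma_j,\qquad \delta_j=\lfloor\gamma_j/P\rfloor,\qquad \ell_j=\gamma_j+R+2\delta_j.$$
For each $m>J$ with $s_{m-1}<r$, find a skeleton minimizing
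$$\Psi=(a-b)n+\sum_{j=1}^{J-1}f(Q_j)+\kappa\sum_{j=J}^m\ell_{j+1}|Q_j|.$$
Here $m-J=O(P\log r)$ and $\ell_j/\delta_{j-1}=O(P)$. By Lemma 5, this takes time $2^{O(P^2)}r^{O(P\log P)}|H|^{O(1)}$.

Turn each skeleton into a path by joining every node of $Q_j$, for $J\le j<m$, to $Q_{j+1}$ by a walk of $\ell_{j+1}$ steps. The inserted sets have at most $|Q_j|$ nodes. Also $b(g+1)\le2\kappa\le\kappa\ell_{m+1}$. So by formula (2), the path costs at most $\Psi$. Output the cheapest path found.

It remains to exhibit a good skeleton when the optimal path of Lemma 4 has $T>4P^2$. By formula (1), $\sum_{s<T}|B_s|\le\mathrm{OPT}/a$. Hence some $J\in[P^2,2P^2)$ has $|B_J|\le\mathrm{OPT}/(aP^2)$.

For $J\le s\le T$, let $A_s\subseteq B_s$ be the positions of the lineages of $B_J$. Their sizes do not increase with $s$, so $|A_T|\le2\,\mathrm{OPT}/(aT)$. For $s\ge T$, redefine $B_s=A_s=A_T$, with the lineages staying in place. Let $m$ be the first index with $s_m\ge T$.

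Put $Q_j=B_j$ for $j\le J$. For $J<j\le m$, choose $t\in(s_{j-1},s_j]$ minimizing $f(B_t)$. Take a maximal subset of $A_t$ with pairwise distances greater than $R$, and follow its lineages to time $s_j$. Move each resulting node toward the root until its depth is a multiple of $\delta_j$. This gives $Q_j$.

Each node of $Q_{j-1}$ is within $\delta_j$ of $A_{s_{j-1}}$, and hence within $\gamma_j+R+2\delta_j$ of $Q_j$. Also $|Q_m|\le|A_T|\le k$. So we have a skeleton.

For $j>J$, we have $\gamma_j\ge P$, and therefore $\ell_{j+1}\le(1+O(1/P))\gamma_j$. Lemma 1 and the choice of $t$ give
$$\kappa\,\ell_{j+1}|Q_j|\le\big(1+O(1/P)\big)\sum_{s_{j-1}<s\le s_j}f(B_s).$$
At most $\gamma_m\le T/P$ of these terms have $s\ge T$, and together they contribute $O(\mathrm{OPT}/P)$. The term $\kappa\ell_{J+1}|B_J|$ is also $O(\mathrm{OPT}/P)$, since $\ell_{J+1}=O(P)$. Finally, $\sum_{s<T}f(B_s)\le\kappa\,\mathrm{OPT}/a$. Thus
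$$\Psi\le(a-b)n+\sum_{s=1}^{T-1}f(B_s)+O(\mathrm{OPT}/P)\le\big(1+O(1/P)\big)\mathrm{OPT}.$$
Taking $P$ to be a sufficiently large multiple of $1/\varepsilon$ proves the claim. ∎

The exact algorithm is polynomial when $r=O(\log|H|)$, so the hard snapshots are sparse ones. Since $\mathrm{OPT}\le\kappa nr$, Theorem 1 also shows that the running time in claim (2) cannot be made polynomial in $|H|$ and $1/\varepsilon$ unless $\mathrm P=\mathrm{NP}$.

## 5. Conclusion

Up to an additive $O(n^2)$, the cost of the most likely single-source SIS path on a regular tree is $\kappa$ times the weight of a minimum ultrametric tree on the infected nodes. The path is NP-hard to find, but its cost can be approximated arbitrarily well. Its source is easy to compute, and this tractability is lost both when a second source is allowed and when the paths are summed instead of maximized.

We have not settled the complexity of the ML estimator for a fixed $q$. Our reductions also need degree at least three, so the exact path problem on the line remains open.
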